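# Optimal Pure Tuning in High Dimension with Neuron-Level and Population-Level Energy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron has pure tuning if it responds to a single linear projection of a multivariate stimulus. Harel and Meir evaluated the Minimum Mean Square Error (MMSE) of pure codes aligned with the principal axes of the prior, but did not optimize over other projections. We study this problem for a static Gaussian stimulus and uniform Poisson sub-populations with Gaussian tuning. Directions, widths and rates are arbitrary, subject to constraints on the summed peak rate-density and on the total rate. We prove a lower bound on the MMSE in every dimension and for every encoding time. It has the form of the Bayesian Cramér-Rao bound, with each squared tuning width increased by the decoding error itself. Codes that mix principal components of similar variance attain the bound up to a fraction $3m_{\rm eff}^{-1/3}$ of the total prior variance, where $m_{\rm eff}$ is the effective dimension of the prior. Aligned codes can be worse by an unbounded factor. For an isotropic prior and a common width, uniformly distributed directions are exactly optimal in two dimensions, and optimal up to two spikes in every dimension.

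## 1 Introduction

A sensory population can represent several variables with *conjunctive* neurons, each tuned to all the variables, or with *pure* neurons, each tuned to one. Both kinds occur in the head-direction system of bats (Finkelstein et al., 2018). A comparison under an energy budget requires knowing the best code of each kind. When spikes are few, Fisher information is a poor guide (Bethge et al., 2002; Yaeli and Meir, 2010), partly because it ignores trials in which the relevant neurons stay silent (Kim et al., 2020).

Harel and Meir (2019) minimized the MMSE of a single conjunctive Gaussian population under neuron-level and population-level rate constraints. They proved that its optimal tuning is aligned with the principal components of the prior. In an appendix they introduced sub-populations tuned to projections of the stimulus. They noted that the alignment argument does not extend to this model, and evaluated it with projections on the principal axes. We ask how much is gained by choosing the projections freely.

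Each spike of a pure code is a noisy linear measurement in a random direction, so the problem is one of optimal random design for Bayesian regression. For large, well-spread designs, the error solves a self-consistent equation of Marchenko–Pastur type (Marchenko and Pastur, 1967; Tse and Hanly, 1999). Such equations also serve as approximations to learning curves (Sollich and Halees, 2002), whereas the general lower bound of Opper and Vivarelli (1999) has the Cramér-Rao form. The closest earlier results that we know are due to Mourtada (2020, 2022), who proved distribution-free lower bounds of Marchenko–Pastur form. In those bounds the loss, and the prior if there is one, are matched to the second-moment matrix of the design. In an encoding problem the loss and the prior are fixed, and that matrix is part of what is optimized.

Our method starts from *determinantal* designs, in which the law of the measurements is reweighted by a determinant. Their mean posterior covariance has a closed form, and they have been used as sampling algorithms (Nikolov et al., 2019) and as surrogates for independent sampling (Dereziński et al., 2020). We show that the error and the energy of a Poisson code are exactly those of a mixture of such designs. A convex constraint obeyed by each of them is therefore obeyed by the code.

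**Main results**, for a Gaussian prior and uniform pure Gaussian sub-populations: *(i)* A lower bound on the MMSE under both constraints, for arbitrary directions, widths and rates (Claim 2). *(ii)* A construction attaining it up to a fraction of the prior variance that vanishes with increasing effective dimension, uniformly in the encoding time and the constraints (Claim 4). *(iii)* To the same accuracy, when widths are unrestricted, two spikes per dimension suffice for optimality. *(iv)* Aligned codes can lose an unbounded factor, and at a common width an aligned code using two or more axes is never optimal (Claim 6). *(v)* For an isotropic prior and a common width, uniform directions are optimal in two dimensions, and within two spikes of optimal in every dimension (Claim 7).

## 2 Setting and notation

### 2.1 Pure uniform-Gaussian coding

A static state $X\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^m$ is observed for a time $T>0$. We use principal coordinates,
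$$\Sigma_0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2),\qquad \sigma_1\ge\dots\ge\sigma_m>0,$$
and write $Q=\Sigma_0^{-1}$. The *effective dimension* of the prior is $m_{\rm eff}=\operatorname{tr}\Sigma_0/\sigma_1^2$.

Sub-population $j$ has a unit direction $u_j$, a width $\alpha_j$ and a peak rate-density $h_j$. Given $X=x$, it emits Poisson spikes marked by a preferred value $\theta\in\mathbb R$, with rate-density
$$\lambda_j(x;\theta)=h_j\exp\Big(-\frac{(u_j^{\mathsf T}x-\theta)^2}{2\alpha_j^2}\Big).$$
Its total rate $r_j=\sqrt{2\pi}\,\alpha_jh_j$ does not depend on $x$. Each mark equals $u_j^{\mathsf T}X$ plus independent Gaussian noise of variance $\alpha_j^2$.

Put $v_j=u_j/\alpha_j$, and describe the population by the measure $\rho=\sum_jr_j\delta_{v_j}$. More generally, a *pure code* is any finite measure $\rho$ on $\mathbb R^m\setminus\{0\}$ with finite second moment, which allows a continuum of directions and widths. The vectors $V_1,\dots,V_N$ attached to the observed spikes form a Poisson process of intensity $T\rho$. The posterior is Gaussian with precision
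$$A=Q+\sum_{k=1}^NV_kV_k^{\mathsf T}.$$
The error along axis $i$ is $\epsilon_i=\mathbf E[A^{-1}]_{ii}\in(0,\sigma_i^2]$, and the MMSE is $\epsilon(\rho)=\sum_i\epsilon_i$.

A code is *aligned* if all its directions are coordinate axes. For an aligned code with one sub-population per axis, the results of Harel and Meir (2019) give
$$\Big(\frac1{\sigma_i^2}+\frac{r_iT}{\alpha_i^2}\Big)^{-1}\le\epsilon_i\le\Big(\frac1{\sigma_i^2}+\frac{r_iT}{\alpha_i^2+\sigma_i^2}\Big)^{-1}.\tag{1}$$
The left side is the Bayesian Cramér-Rao bound (BCRB).

### 2.2 Energy constraints

The population-level constraint bounds $r=\sum_jr_j$. We apply the neuron-level constraint to the sum $\sum_jh_j$, since a bound on each $h_j$ could be evaded by duplicating sub-populations. With $h'=\sqrt{2\pi}\sum_jh_j$, the constraints are
$$r=\int d\rho\le\bar r,\qquad h'=\int|v|\,d\rho\le\bar h',\tag{2}$$
where $\bar r,\bar h'>0$.

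We also require the widths $1/|v|$ to lie in a nonempty interval $\mathcal A$ that is closed relative to $(0,\infty)$. The main cases are unrestricted widths, $\mathcal A=(0,\infty)$, and a common width, $\mathcal A=\{\alpha\}$. We denote by $\epsilon^*$ the infimum of $\epsilon(\rho)$ over all pure codes meeting these requirements.

For unrestricted widths the BCRB says nothing about $\epsilon^*$. Letting $\alpha_i\to0$ with $r_i/\alpha_i$ fixed respects (2) and sends the left side of (1) to zero.

## 3 Exact representation of estimation error

For $Y\in\mathbb R^{m\times2}$ define
$$w_Y(v)=e^{-|Y^{\mathsf T}v|^2/2},\qquad B_Y=Q+T\int vv^{\mathsf T}w_Y(v)\,d\rho,\qquad\Gamma_Y=B_Y^{-1},$$
$$p(Y)=(2\pi)^{-m}\det B_Y\,\exp\Big(-\tfrac12\operatorname{tr}(Y^{\mathsf T}QY)-T\int(1-w_Y)\,d\rho\Big).$$

**Claim 1.** *For every pure code, $p$ is a probability density, and*
$$\mathbf E[A^{-1}]=\int\Gamma_Y\,p(Y)\,dY,\tag{3}$$
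$$\int w_Y(v)\,\big(1+v^{\mathsf T}\Gamma_Yv\big)\,p(Y)\,dY=1\qquad\text{for every }v\in\mathbb R^m.\tag{4}$$

The proof is in appendix A.1. The matrix $\Gamma_Y$ is the BCRB of the thinned code $w_Y\rho$, so (3) expresses the true error as an average of such bounds. Equation (4) states how much thinning takes place. On average, each retained spike of type $v$ costs $1+v^{\mathsf T}\Gamma_Yv$ actual spikes of that type.

## 4 A lower bound for all pure codes

For $0<c\le\sigma^2$ define
$$S(c;\alpha,\sigma)=(\alpha^2+c)\Big(\frac1c-\frac1{\sigma^2}\Big)=\alpha^2\Big(\frac1c-\frac1{\sigma^2}\Big)+\Big(1-\frac c{\sigma^2}\Big).\tag{5}$$
As a function of $c$, this is convex and strictly decreasing from $\infty$ to $0$. The first term on the right is the number of spikes that the BCRB requires to reduce a variance from $\sigma^2$ to $c$. The second is an extra cost of up to one spike, which narrow tuning cannot remove.

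**Claim 2.** *Let $\rho$ be a pure code with widths in $\mathcal A$ that satisfies (2). Then there are $r_i\ge0$ and $\alpha_i\in\mathcal A$, with $\sum_ir_i\le\bar r$ and $\sum_ir_i/\alpha_i\le\bar h'$, such that*
$$\epsilon_i=\Big(\frac1{\sigma_i^2}+\frac{r_iT}{\alpha_i^2+\epsilon_i}\Big)^{-1},\qquad i=1,\dots,m.\tag{6}$$
*Equivalently, $r_iT=S(\epsilon_i;\alpha_i,\sigma_i)$.*

The two sides of (1) add $0$ and $\sigma_i^2$ to the squared width. Equation (6) adds the error itself, and it constrains codes with arbitrary directions.

To derive it, we attach prices $a,b\ge0$ to the two constraints. For $\gamma>0$ put
$$\chi(\gamma)=\inf_{\alpha\in\mathcal A}\Big(a+\frac b\alpha\Big)(\alpha^2+\gamma),\qquad\Phi_\sigma(\gamma)=\chi(\gamma)\Big(\frac1\gamma-\frac1{\sigma^2}\Big).$$
For $c\le\sigma^2$, this gives $\Phi_\sigma(c)=\inf_{\alpha\in\mathcal A}(a+b/\alpha)S(c;\alpha,\sigma)$. We use the following properties, proved in appendix A.2.

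**Claim 3.** *(a) On $(0,\infty)$, $\chi$ is concave and $\Phi_\sigma$ is convex.*

*(b) Let $k_l>0$ and $0<c_l\le\tau_l^2$ for finitely many indices $l$. Suppose that $\sum_lk_l\Phi_{\tau_l}(c_l)\le T(a\bar r+b\bar h')$ for all $a,b\ge0$. Then there are $\alpha_l\in\mathcal A$ such that the rates $r_l=k_lS(c_l;\alpha_l,\tau_l)/T$ satisfy $\sum_lr_l\le\bar r$ and $\sum_lr_l/\alpha_l\le\bar h'$.*

*Proof of Claim 2.* Let $\Gamma$ be positive definite and $u$ a unit vector. By the spectral theorem, $u^{\mathsf T}f(\Gamma)u$ is the average of $f$ under a probability distribution on the eigenvalues whose mean is $u^{\mathsf T}\Gamma u$. For $v=u/\alpha$ with $\alpha\in\mathcal A$, the definition and concavity of $\chi$ therefore give
$$(a+b|v|)(1+v^{\mathsf T}\Gamma v)=\frac{(a+b/\alpha)(\alpha^2+u^{\mathsf T}\Gamma u)}{\alpha^2}\ge\frac{\chi(u^{\mathsf T}\Gamma u)}{\alpha^2}\ge v^{\mathsf T}\chi(\Gamma)v.\tag{7}$$

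Multiply (4) by $T(a+b|v|)$ and integrate with respect to $\rho$. Using (7) and the identity $T\int vv^{\mathsf T}w_Y\,d\rho=\Gamma_Y^{-1}-Q$, we obtain
$$T(a\bar r+b\bar h')\ge\int\operatorname{tr}\big[\chi(\Gamma_Y)(\Gamma_Y^{-1}-Q)\big]\,p(Y)\,dY=\sum_i\int[\Phi_{\sigma_i}(\Gamma_Y)]_{ii}\,p(Y)\,dY.$$
The equality holds because $Q$ is diagonal. The integrands are bounded, since $\Gamma_0\preceq\Gamma_Y\preceq\Sigma_0$.

The $i$th integral is an average of the convex function $\Phi_{\sigma_i}$ under a distribution with mean $\int[\Gamma_Y]_{ii}\,p\,dY$. By (3), this mean is $\epsilon_i$. Jensen's inequality yields
$$T(a\bar r+b\bar h')\ge\sum_i\Phi_{\sigma_i}(\epsilon_i)\qquad\text{for all }a,b\ge0.$$
Claim 3(b), with all weights equal to one, completes the proof. ∎

## 5 Optimal encoding

### 5.1 MMSE-optimal pure tuning in high dimension

Claim 2 replaces an optimization over measures by the finite-dimensional problem
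$$\underline\epsilon=\inf\sum_ic_i\quad\text{s.t.}\quad\sum_iS(c_i;\alpha_i,\sigma_i)\le\bar rT,\qquad\sum_i\frac{S(c_i;\alpha_i,\sigma_i)}{\alpha_i}\le\bar h'T,\tag{8}$$
over $0<c_i\le\sigma_i^2$ and $\alpha_i\in\mathcal A$.

**Claim 4.** *For all $\Sigma_0$, $T$, $\bar r$, $\bar h'$ and $\mathcal A$,*
$$\underline\epsilon\le\epsilon^*\le\underline\epsilon+3\,m_{\rm eff}^{-1/3}\operatorname{tr}\Sigma_0.$$
*If $\Sigma_0=\sigma^2I$, the last term may be replaced by $m^{-1/2}\operatorname{tr}\Sigma_0$.*

Although (8) has one term per axis, the code that approaches it is not aligned. It spreads its directions uniformly within groups of axes of similar variance. The error of one group is bounded by the following claim, proved in appendix A.3.

**Claim 5.** *Let the prior be $\mathcal N(0,\tau^2I_k)$, and let the code have common width $\alpha$ and uniformly distributed directions.*

*(a) If its rate satisfies $rT=kS(c;\alpha,\tau)$, its MMSE is at most $kc+\tau^2\sqrt k$.*

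*(b) Its MMSE $e_n$ conditioned on $N=n$ satisfies $kS(e_n/k;\alpha,\tau)\ge n-1$.*

*Proof of Claim 4.* The lower bound is Claim 2. For the upper bound, take a feasible point $(c_i,\alpha_i)$ of (8) and a number $\eta\in(0,1]$. For $l\ge0$ put
$$\tau_l^2=\sigma_1^2(1+\eta)^{-l},\qquad I_l=\{i:\tau_{l+1}<\sigma_i\le\tau_l\},\qquad k_l=|I_l|,$$
and discard the empty groups.

For $i\in I_l$, let $c_i'=c_i\tau_l^2/\sigma_i^2$. Then $c_i'\le\tau_l^2$ and $c_i'\le(1+\eta)c_i$, and (5) gives $S(c_i';\alpha_i,\tau_l)\le S(c_i;\alpha_i,\sigma_i)$. Let $\bar c_l$ be the mean of $c_i'$ over $I_l$. By convexity, for all $a,b\ge0$,
$$\sum_lk_l\Phi_{\tau_l}(\bar c_l)\le\sum_l\sum_{i\in I_l}\Phi_{\tau_l}(c_i')\le T(a\bar r+b\bar h').$$
Claim 3(b) now provides a width and a rate for each group, satisfying (2). Give group $l$ directions uniform on the unit sphere of its coordinate subspace.

The posterior precision of this code is block diagonal. Raising the prior variances in group $l$ to $\tau_l^2$ can only increase its error. Claim 5(a) therefore gives
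$$\epsilon^*\le(1+\eta)\sum_ic_i+\sum_l\tau_l^2\sqrt{k_l}.$$
By the Cauchy–Schwarz inequality,
$$\sum_l\tau_l^2\sqrt{k_l}\le\Big(\sum_l\tau_l^2\Big)^{1/2}\Big(\sum_lk_l\tau_l^2\Big)^{1/2}\le\frac{(1+\eta)\operatorname{tr}\Sigma_0}{\sqrt{\eta\,m_{\rm eff}}}.$$
Choose $\eta=m_{\rm eff}^{-1/3}$, use $\sum_ic_i\le\operatorname{tr}\Sigma_0$, and take the infimum over feasible points. For an isotropic prior there is a single group and $c_i'=c_i$, so the excess is at most $\sigma^2\sqrt m$. ∎

### 5.2 Explicit solution for unrestricted widths

Let $\mathcal A=(0,\infty)$ and $\bar rT\ge2m$. For a given $c_i$, the neuron-level cost $S/\alpha_i$ in (8) is least at
$$\alpha_i^2=c_i,\qquad\text{where}\qquad S=2\big(1-c_i/\sigma_i^2\big)<2.$$
The population-level constraint then holds automatically, and (8) becomes the convex problem
$$\min\sum_ic_i\quad\text{s.t.}\quad2\sum_i\Big(\frac1{\sqrt{c_i}}-\frac{\sqrt{c_i}}{\sigma_i^2}\Big)\le\bar h'T.$$

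The optimality conditions yield a threshold $\omega>0$, fixed by equality in the constraint. Axes with $\sigma_i\le\omega$ are not encoded. On the remaining axes,
$$\frac1{\alpha_i^3}+\frac1{\alpha_i\sigma_i^2}=\frac2{\omega^3}.$$
In the solution of (8), each encoded axis thus has a width equal to its root-mean-square error. These widths lie between $2^{-1/3}\omega$ and $\omega$, and are narrower for larger prior variance. For $\Sigma_0=\sigma^2I$,
$$\underline\epsilon=m\sigma^2\big(\sqrt{1+\kappa^2}-\kappa\big)^2,\qquad\kappa=\frac{\sigma\bar h'T}{4m}.\tag{9}$$

By Claim 4, raising the spike budget $\bar rT$ above $2m$ lowers $\epsilon^*$ by at most $3m_{\rm eff}^{-1/3}\operatorname{tr}\Sigma_0$.

### 5.3 Comparison with aligned codes

Take $\Sigma_0=\sigma^2I$, unrestricted widths and $\bar rT=2m$. In an aligned code, an axis with total rate $r_i$ receives no spike with probability $e^{-r_iT}$. Every aligned code therefore has
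$$\epsilon(\rho)\ge\sigma^2\sum_ie^{-r_iT}\ge e^{-2}m\sigma^2.$$
In contrast, (9) and Claim 4 give
$$\epsilon^*\le\Big(\frac1{4\kappa^2}+\frac1{\sqrt m}\Big)m\sigma^2.$$
The ratio of the two errors is unbounded as $\kappa$ and $m$ grow.

For a numerical example, take $\sigma=1$, a common width $\alpha=0.1$ and $rT=2m$.

| Quantity | Error per dimension |
|---|---|
| BCRB | 0.0050 |
| Bound (8), attained as $m\to\infty$ | 0.0098 |
| Aligned code with equal rates | 0.140 |

Alignment also fails in low dimension, for every prior covariance and encoding time. The proof is in appendix A.4.

**Claim 6.** *Consider an aligned code with a common width and positive rate on at least two axes. Some pure code with the same width and the same total rate has strictly smaller MMSE.*

### 5.4 Isotropic prior in fixed dimension

The remainder in Claim 4 is small only in high dimension. For an isotropic prior and a common width, a comparison is available in every dimension. Let $e_n(\mu)$ be the MMSE conditioned on $N=n$ when the directions have law $\mu$, and let $\mu_{\rm u}$ be the uniform law on the sphere.

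**Claim 7.** *Let $\Sigma_0=\sigma^2I$ and fix a common width. For every law $\mu$ and every $n\ge0$:*

*(a) $e_{n+2}(\mu_{\rm u})\le e_n(\mu)$, in every dimension $m$.*

*(b) If $m=2$, then $e_n(\mu_{\rm u})\le e_n(\mu)$.*

The proof is in appendix A.5. For laws $\mu$ with isotropic second moment, the lower bound used in (a) also follows from Mourtada's argument. Here $\mu$ is arbitrary.

At a given total rate, the law of $N$ does not depend on $\mu$. Averaging (b) over $N$ shows that, in this setting, uniform directions are optimal in two dimensions for every encoding time.

## 6 Discussion

For pure uniform-Gaussian codes, the fraction of prior variance left by the best code is given by (8), up to a remainder that vanishes with increasing effective dimension. The formula differs from the Cramér-Rao prediction by a cost of one spike for each fully resolved dimension. An aligned code can pay much more, because a spike on one axis cannot compensate for silence on another. Mixing axes of similar variance lets every spike serve the whole group.

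Some conclusions of Harel and Meir (2019) carry over from a single conjunctive population, and others do not. The near-optimal code still respects the principal subspaces, and the solution in section 5.2 still assigns narrower tuning to larger variances. However, individual sub-populations should mix the axes, and the reduced problem has finite optimal widths without a population-level constraint.

The remainder in Claim 4 is additive, so we have not determined the long-time decay of $\epsilon^*$ in fixed dimension. We have also not proved that uniform directions are exactly optimal for $m\ge3$. Finally, Claim 1 relies on each spike adding a matrix of rank one to the precision. Whether a comparable bound holds for sub-populations tuned to several projections at once remains open.

## A Derivations

### A.1 Proof of Claim 1

We combine three known identities.

*Expected determinants.* Let $V_1,\dots,V_n$ be i.i.d. with second-moment matrix $M$, and write $(n)_l=n(n-1)\cdots(n-l+1)$. Expand a determinant into principal minors indexed by $J\subseteq\{1,\dots,m\}$, and apply the Cauchy–Binet formula to each minor. The square matrix formed from coordinates $J$ of $|J|$ distinct vectors has mean squared determinant $|J|!\det M_{JJ}$. Hence
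$$\mathbf E\det\Big(tI+\sum_{k=1}^nV_kV_k^{\mathsf T}\Big)=\sum_J(n)_{|J|}\,t^{m-|J|}\det M_{JJ}.\tag{10}$$
A Poisson variable of mean $\lambda$ satisfies $\mathbf E(N)_l=\lambda^l$. For a Poisson process of intensity $\nu$ and a positive definite matrix $P$, the substitution $v\mapsto P^{-1/2}v$ therefore gives
$$\mathbf E\det\Big(P+\sum_kV_kV_k^{\mathsf T}\Big)=\det\Big(P+\int vv^{\mathsf T}d\nu\Big),\tag{11}$$
as in Dereziński et al. (2020).

*Thinning.* Let $0\le w\le1$, and let $F\ge0$ be a function of the process. Summing over the number of points gives
$$\mathbf E_\nu\Big[F\prod_kw(V_k)\Big]=e^{-\int(1-w)d\nu}\,\mathbf E_{w\nu}[F],\tag{12}$$
where the subscript denotes the intensity.

*Gaussian integration.* As in the supersymmetry method (Efetov, 1997), we write
$$\frac1{\det A}=(2\pi)^{-m}\int e^{-\operatorname{tr}(Y^{\mathsf T}AY)/2}\,dY=(2\pi)^{-m}\int e^{-\operatorname{tr}(Y^{\mathsf T}QY)/2}\prod_kw_Y(V_k)\,dY.\tag{13}$$

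Multiply (13) by $\det(A+xx^{\mathsf T})$ and take expectations. Tonelli's theorem, (12) and (11) give
$$\mathbf E\,\frac{\det(A+xx^{\mathsf T})}{\det A}=\int\frac{\det(B_Y+xx^{\mathsf T})}{\det B_Y}\,p(Y)\,dY.$$
Equivalently,
$$1+x^{\mathsf T}\mathbf E[A^{-1}]x=\int(1+x^{\mathsf T}\Gamma_Yx)\,p(Y)\,dY.$$
Setting $x=0$ shows that $\int p=1$, and general $x$ then gives (3).

Finally, replacing $Q$ by $Q+vv^{\mathsf T}$ multiplies $p(Y)$ by $w_Y(v)(1+v^{\mathsf T}\Gamma_Yv)$. The argument above did not use that $Q$ is diagonal, so the new function also integrates to one. This is (4). ∎

### A.2 Proof of Claim 3

(a) The function $\chi$ is an infimum of affine functions, so it is concave. With $s=1/\alpha$ ranging over an interval,
$$\frac{\chi(\gamma)}\gamma=\inf_s\Big(\frac a{s^2\gamma}+\frac b{s\gamma}+a+bs\Big).$$
The expression in parentheses is jointly convex in $(s,\gamma)$, because $s^{-2}\gamma^{-1}$ and $s^{-1}\gamma^{-1}$ are log-convex. Its infimum over $s$ is therefore convex in $\gamma$. Thus $\Phi_\sigma(\gamma)=\chi(\gamma)/\gamma-\sigma^{-2}\chi(\gamma)$ is convex.

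(b) Indices with $c_l=\tau_l^2$ contribute nothing and may be given any width. For the others put $d_l=k_l(1/c_l-\tau_l^{-2})>0$. Let $U$ be the set of pairs $(R,H)$ such that, for some $s_l$ with $1/s_l\in\mathcal A$,
$$R\ge\sum_ld_l(s_l^{-2}+c_l),\qquad H\ge\sum_ld_l(s_l^{-1}+c_ls_l).$$
Both sums are convex in $(s_l)$, so $U$ is convex. A bound on $H$ confines each $s_l$ to a compact subset of $(0,\infty)$, so $U$ is closed.

We must show that $(\bar rT,\bar h'T)\in U$. If not, strict separation gives $(a,b)$ with
$$T(a\bar r+b\bar h')<\inf_U(aR+bH).$$
Since $U$ is closed under increasing either coordinate, $a,b\ge0$. The infimum then equals $\sum_lk_l\Phi_{\tau_l}(c_l)$, contradicting the hypothesis. ∎

### A.3 Proof of Claim 5

Dividing the stimulus and the width by $\tau$, we may assume $\tau=1$.

Replace the vectors $V_j$ by independent vectors $Z_j\sim\mathcal N(0,I/(k\alpha^2))$. We may write $Z_j=R_jV_j$, with independent radial factors satisfying $\mathbf ER_j^2=1$. The function $\operatorname{tr}(I+\sum_jR_j^2V_jV_j^{\mathsf T})^{-1}$ is convex in $(R_j^2)$, so the replacement can only increase the error. It therefore suffices to treat
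$$G_n=\Big(I+\sum_{j\le n}Z_jZ_j^{\mathsf T}\Big)^{-1},\qquad W_n=\operatorname{tr}G_n.$$

We use Gaussian integration by parts, in the manner of Haff (1979). Direct calculation gives
$$\sum_jZ_j^{\mathsf T}G_nZ_j=k-W_n,\qquad\sum_jZ_j^{\mathsf T}G_n^2Z_j=W_n-\operatorname{tr}G_n^2,$$
$$\operatorname{div}_{Z_j}(G_nZ_j)=W_n-W_n\,Z_j^{\mathsf T}G_nZ_j-Z_j^{\mathsf T}G_n^2Z_j.$$
The mean of this divergence equals $k\alpha^2\,\mathbf E[Z_j^{\mathsf T}G_nZ_j]$. Summing over $j$ and dropping the nonnegative term $\operatorname{tr}G_n^2$ yields
$$k\alpha^2(k-\mathbf EW_n)\ge\mathbf E\big[W_n^2+(n-1-k)W_n\big].\tag{14}$$
Use $\mathbf EW_n^2\ge(\mathbf EW_n)^2$ and divide by $\mathbf EW_n$. This gives $kS(\mathbf EW_n/k;\alpha,1)\ge n-1$. Since $e_n\le\mathbf EW_n$ and $S$ is decreasing, (b) follows.

For (a), let $N$ be Poisson with mean $\lambda=rT$, and put $t=\mathbf EW_N$. The Sherman–Morrison formula and $G_n\preceq I$ give
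$$W_n-W_{n+1}=\frac{Z_{n+1}^{\mathsf T}G_n^2Z_{n+1}}{1+Z_{n+1}^{\mathsf T}G_nZ_{n+1}}\le Z_{n+1}^{\mathsf T}G_{n+1}Z_{n+1}.$$
By exchangeability, the right side has mean $(k-\mathbf EW_{n+1})/(n+1)$. Two applications of the identity $\mathbf E[Nf(N)]=\lambda\mathbf Ef(N+1)$ then give
$$\mathbf E[NW_N]=\lambda\,\mathbf EW_{N+1}\ge\lambda t-(k-t).$$
Averaging (14) over $N$, we obtain
$$F(t):=t^2+(\lambda-k)t-k\alpha^2(k-t)\le k.$$
The monic quadratic $F$ has one negative root. Its other root is $kc$, because $\lambda=kS(c;\alpha,1)$. If $t>kc$, then $(t-kc)^2\le F(t)\le k$, which proves (a). ∎

### A.4 Proof of Claim 6

Suppose axes $i$ and $j$ have positive rate. Under the aligned code, $A^{-1}$ is diagonal. Denote its entries on these axes by $g_i$ and $g_j$.

Consider one extra spike whose direction has components $\sqrt z$ and $\sqrt{1-z}$ on the two axes. By the Sherman–Morrison formula, it lowers $\operatorname{tr}A^{-1}$ by
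$$D(z)=\frac{zg_i^2+(1-z)g_j^2}{\alpha^2+zg_i+(1-z)g_j}=g_i+g_j-\frac{\alpha^2(g_i+g_j)+g_ig_j}{\alpha^2+zg_i+(1-z)g_j}.$$
This function is concave in $z$, and strictly concave when $g_i\ne g_j$. The latter event has positive probability, because $g_i$ and $g_j$ are independent and nonconstant.

Remove rate $\delta/2$ from each of the two axes, and assign rate $\delta$ to the direction $z=1/2$ at the same width. This preserves both $r$ and $h'$. For bounded $f$ and $N$ Poisson with mean $\lambda$, we have $\frac d{d\lambda}\mathbf Ef(N)=\mathbf E[f(N+1)-f(N)]$. The right derivative of the MMSE at $\delta=0$ is therefore
$$-T\,\mathbf E\big[D(\tfrac12)-\tfrac12D(0)-\tfrac12D(1)\big]<0.\qquad∎$$

### A.5 Proof of Claim 7

We may assume $\sigma=1$, and we regard $\mu$ as the law of $v=u/\alpha$. Put
$$L_\mu(Y)=\int w_Y\,d\mu,\qquad\mu_Y=\frac{w_Y\mu}{L_\mu(Y)}.$$

(a) Let $x_1,\dots,x_m$ be the eigenvalues of the second-moment matrix of $\mu_Y$, so that $\sum_jx_j=\alpha^{-2}$. By (10), $n$ independent vectors of law $\mu_Y$ satisfy
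$$P_Y(t):=\mathbf E\det\Big(tI+\sum_kV_kV_k^{\mathsf T}\Big)=\sum_J(n)_{|J|}\,t^{m-|J|}\prod_{j\in J}x_j.$$
The derivative of the determinant at $t=1$ is $\det A\cdot\operatorname{tr}A^{-1}$. Multiply (13) by $\det A$, and then by this derivative, and take expectations under $\mu$. This shows that
$$p_n(Y)=(2\pi)^{-m}e^{-\operatorname{tr}(Y^{\mathsf T}Y)/2}L_\mu(Y)^nP_Y(1)$$
is a probability density, and that
$$e_n(\mu)=\int\frac{P_Y'(1)}{P_Y(1)}\,p_n(Y)\,dY.$$

Fix $Y$, and draw a random set $J$ with probability proportional to $(n)_{|J|}\prod_{j\in J}x_j$. Put $\gamma_j=\mathbf P(j\notin J)>0$. Then
$$\frac{P_Y'(1)}{P_Y(1)}=\sum_j\gamma_j,\qquad\mathbf E|J|=\sum_j(1-\gamma_j).$$
Adding $j$ to a set $J$ that omits it multiplies the weight by $x_j(n-|J|)$. Therefore
$$\frac1{\gamma_j}-1=x_j\,\mathbf E\big[\,n-|J|\ \big|\ j\notin J\big].\tag{15}$$

If $\gamma_j<1$, the law of $J\setminus\{j\}$ given $j\in J$ is the law of $J$ given $j\notin J$, reweighted by $n-|J|$. This weight decreases with $|J|$, so reweighting cannot increase the mean size. It follows that
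$$\mathbf E|J|\le\mathbf E\big[\,|J|\ \big|\ j\notin J\big]+1,$$
and this also holds when $\gamma_j=1$. Substituting into (15) and summing over $j$ gives
$$\alpha^2\sum_j\Big(\frac1{\gamma_j}-1\Big)\le n+1-\sum_j(1-\gamma_j),$$
that is, $\sum_jS(\gamma_j;\alpha,1)\le n+1$.

Apply Jensen's inequality over $j$ and over $Y$, and then Claim 5(b):
$$mS\big(e_n(\mu)/m;\alpha,1\big)\le n+1\le mS\big(e_{n+2}(\mu_{\rm u})/m;\alpha,1\big).$$
Since $S$ is strictly decreasing, (a) follows.

(b) For $m=2$ we have $\operatorname{tr}A^{-1}=\operatorname{tr}A/\det A$, and $\operatorname{tr}A=2+n\alpha^{-2}$ does not depend on the directions. By (13),
$$e_n(\mu)=\frac{2+n\alpha^{-2}}{(2\pi)^2}\int e^{-\operatorname{tr}(Y^{\mathsf T}Y)/2}L_\mu(Y)^n\,dY.$$
The integral is unchanged if $L_\mu(Y)$ is replaced by $L_\mu(OY)$ for a rotation $O$. The average of $L_\mu(OY)$ over rotations is $L_{\mu_{\rm u}}(Y)$. Convexity of $L\mapsto L^n$ now gives $e_n(\mu)\ge e_n(\mu_{\rm u})$. ∎
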